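# Asymptotic Normality of Impartially Trimmed Wasserstein Distances through Two Fixed Bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of the central limit theorem of Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán for the impartially trimmed $L_2$-Wasserstein distance. The statistic is enclosed between two functionals which involve no data-driven trimming, and Fubini's theorem shows that both have the same linear part. We assume finite moments of some order greater than four, sampling densities which are almost everywhere positive on an interval carrying all their mass, and that the trimming threshold, if positive, is not an atom of the absolute difference of the quantile functions. These conditions follow from the original ones and require no smoothness of the densities. We also prove the consistency of the original variance estimator and the version for two independent samples.

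*Keywords:* Impartial trimming, Wasserstein distance, central limit theorem, duality, $L$-statistics.

## 1. Introduction.

Two distributions may agree for most practical purposes and still be far apart on a small fraction of their mass. A measure of similarity should be allowed to disregard that fraction. Munk and Czado (1998) did this by removing both tails from the integral which defines the Wasserstein distance on the line. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán, in the manuscript cited below as ABCM (see also Álvarez-Esteban et al. (2008)), let the distributions determine what is removed. For distribution functions (d.f.'s) $F$ and $G$ with left continuous quantile functions $F^{-1}$ and $G^{-1}$, and for $0\le\alpha<1$, they consider

$$\tau_\alpha(F,G)=\inf_{h\in\mathcal C_\alpha}\int_0^1\big(F^{-1}(t)-G^{-1}(t)\big)^2h'(t)\,dt. \tag{1}$$

Here $\mathcal C_\alpha$ consists of the absolutely continuous $h$ on $[0,1]$ with $h(0)=0$, $h(1)=1$ and $0\le h'\le 1/(1-\alpha)$. Their main result, Theorem 2.3, states that the empirical version of (1) is asymptotically normal and provides a consistent variance estimator. Its assumptions are recalled in Section 2.

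The only earlier proof known to us is that of ABCM. It rests on the weighted strong approximation of the quantile process by Brownian bridges (Csörgő and Horváth (1993)). Five remainder terms are bounded uniformly over $\mathcal C_\alpha$ with the help of a lemma on tails. The argument then follows the minimizer of a randomly perturbed problem and identifies the limit by a stochastic integration by parts. The consistency of the variance estimator is only outlined.

Later work on the untrimmed distance includes Berthet et al. (2017) and del Barrio et al. (2018), and is reviewed in del Barrio et al. (2025). The Efron–Stein method of the last two papers centers the statistic at its expectation, so the bias needs a separate analysis. Kaji (2019) treats $L$-statistics with random weights through weak convergence of the quantile process in $L_1$ and a functional delta method.

Our starting point is that asymptotic normality can be proved without studying the empirical trimming. Using the population trimming gives an upper bound for the statistic. Truncating the squared differences at the population threshold gives a lower bound. Both bounds are exact at $(F,G)$, and one short lemma shows that they have the same linear part. The tools are elementary inequalities, Fubini's theorem, dominated convergence, and the strong law and central limit theorem for real i.i.d. variables. We use no strong approximation, no weak convergence of processes and no convergence of minimizers.

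The two ingredients have precedents. The lower bound is a form of the variational formula for conditional value-at-risk of Rockafellar and Uryasev (2000). Enclosing a perturbed optimal value by means of fixed primal and dual solutions is a standard idea in optimization (Bonnans and Shapiro (2000)), and Manole et al. (2024) use bounds of this kind for smooth transportation problems. The passage from quantile functions to d.f.'s comes from the theory of $L$-statistics, see Boos (1979); for unbounded scores see also Shorack (1972). What is added here is their combination for (1).

Section 2 contains the two bounds and the statements. Section 3 shows by an example that the empirical threshold need not converge to the population one, which matters for the variance estimator. The theorems are proved in the Appendix. We do not consider the separate result of ABCM (their Theorem 2.5) on the limit at rate $n$ when $\tau_\alpha(F,G)=0$.

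## 2. Bounding the trimmed distance through a fixed threshold.

Let $\ell$ be Lebesgue measure on $(0,1)$. Write $\mathcal P_s$ for the d.f.'s with finite $s$-th moment and $\bar{\mathcal P}_4=\cup_{s>4}\mathcal P_s$. We set

$$\delta=F^{-1}-G^{-1},\qquad L_{F,G}(x)=\ell\{|\delta|\le x\},\qquad c=c(F,G)=L_{F,G}^{-1}(1-\alpha),\qquad A=\{|\delta|\le c\}.$$

For $\alpha=0$ nothing is trimmed, and we take $c=\infty$. By the definition of a quantile,

$$\ell\{|\delta|<c\}\le1-\alpha\le\ell(A). \tag{2}$$

Our assumptions are the following.

**(H1)** $F,G\in\bar{\mathcal P}_4$.

**(H2)** $F$ has a density which is positive almost everywhere on $S=\{x:0<F(x)<1\}$.

**(H3)** If $0<c<\infty$, then $L_{F,G}$ is continuous at $c$.

ABCM assume (H1), continuity of $L_{F,G}$ at $c$, and that $F$ has a continuously differentiable density $f$ with

$$\sup_x\frac{F(x)(1-F(x))|f'(x)|}{f^2(x)}<\infty. \tag{3}$$

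These assumptions imply ours, even if the supremum is taken only over $\{f>0\}$.

PROPOSITION 2.1. *If $F$ has a continuously differentiable density satisfying (3), then (H2) holds.*

PROOF. Let $J$ be a component of the nonempty open set $\{f>0\}\subset S$. If $J$ had an end point $a\in S$, then $f(a)=0$. But (3) bounds $(1/f)'$, and hence $1/f$, on $J$ near $a$. This contradicts the continuity of $f$, so $J=S$. □

The next proposition removes the minimization from the problem. Note that $c$ and $A$ depend only on the unperturbed pair $(F,G)$.

PROPOSITION 2.2. *Let $F,G,\tilde F,\tilde G\in\mathcal P_2$ and $\tilde\delta=\tilde F^{-1}-\tilde G^{-1}$. If $(F,G)$ satisfies (H3), then*

$$\int_0^1\big(\tilde\delta^2\wedge c^2-\delta^2\wedge c^2\big)dt\ \le\ (1-\alpha)\big(\tau_\alpha(\tilde F,\tilde G)-\tau_\alpha(F,G)\big)\ \le\ \int_A\big(\tilde\delta^2-\delta^2\big)dt. \tag{4}$$

PROOF. For $\alpha=0$ the three members coincide. For $\alpha>0$ we claim that

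$$\int_0^1\tilde\delta^2\wedge c^2\,dt-\alpha c^2\ \le\ (1-\alpha)\tau_\alpha(\tilde F,\tilde G)\ \le\ \int_A\tilde\delta^2\,dt. \tag{5}$$

Given $h\in\mathcal C_\alpha$, the function $w=(1-\alpha)h'$ has values in $[0,1]$ and $\int_0^1(1-w)\,dt=\alpha$. Integrating $\tilde\delta^2\wedge c^2\le w\tilde\delta^2+(1-w)c^2$ gives the first inequality. The choice $h'=I_A/\ell(A)$ and (2) give the second.

When $(\tilde F,\tilde G)=(F,G)$, the outer members of (5) differ by $c^2(\ell(A)-1+\alpha)$, which is zero by (2) and (H3). Subtracting the resulting equalities from (5) yields (4). □

Let $X_1,X_2,\dots$ be i.i.d. with d.f. $F$. Denote by $F_n$ the empirical d.f. of the first $n$ observations and by $X_{(1)}\le\dots\le X_{(n)}$ their order statistics, and put $T_{n,\alpha}=\tau_\alpha(F_n,G)$. By Proposition 2.1, the next two theorems contain those with the same numbers in ABCM, where $I_A/(1-\alpha)$ is written $h_0'$.

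THEOREM 2.3. *Under (H1)–(H3), $\sqrt n\,(T_{n,\alpha}-\tau_\alpha(F,G))$ converges in law to a centered normal distribution, possibly degenerate, with variance*

$$\sigma^2_\alpha(F,G)=4\left(\int_0^1l^2(t)\,dt-\Big(\int_0^1l(t)\,dt\Big)^2\right),$$

*where*

$$l(t)=\frac1{1-\alpha}\int_{F^{-1}(1/2)}^{F^{-1}(t)}\big(x-G^{-1}(F(x))\big)I_A(F(x))\,dx.$$

*Moreover,*

$$s^2_{n,\alpha}(G):=\frac4{(1-\alpha)^2}\,\frac1n\sum_{i,j=1}^{n-1}\Big(i\wedge j-\frac{ij}n\Big)a_{n,i}a_{n,j}\ \to\ \sigma_\alpha^2(F,G)$$

*in probability, where*

$$a_{n,i}=(X_{(i+1)}-X_{(i)})\Big(\frac{X_{(i+1)}+X_{(i)}}2-G^{-1}(i/n)\Big)\,I\big(|X_{(i)}-G^{-1}(i/n)|\le c(F_n,G)\big).$$

For the two-sample problem, let $Y_1,Y_2,\dots$ be i.i.d. with d.f. $G$ and independent of the $X_i$. Let $G_m$ be the empirical d.f. of $Y_1,\dots,Y_m$, and put $T_{n,m,\alpha}=\tau_\alpha(F_n,G_m)$.

THEOREM 2.4. *Assume (H1)–(H3), and that (H2) also holds for $G$. Let $n,m\to\infty$ with $n/(n+m)\to\lambda\in(0,1)$. Then $\sqrt{nm/(n+m)}\,(T_{n,m,\alpha}-\tau_\alpha(F,G))$ converges in law to a centered normal distribution with variance $(1-\lambda)\sigma^2_\alpha(F,G)+\lambda\sigma^2_\alpha(G,F)$. This variance is the almost sure limit of*

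$$\frac m{n+m}\,s^2_{n,\alpha}(G_m)+\frac n{n+m}\,s^2_{m,\alpha}(F_n).$$

REMARK 2.5. Theorem 2.3 allows $G$ to have atoms and gaps in its support. It includes the untrimmed case $\alpha=0$. It also includes the case $\tau_\alpha(F,G)=0$, in which (H3) is automatic and $\sqrt n\,T_{n,\alpha}\to0$ in probability.

## 3. Example.

Fix $0<\alpha<1$ and let $F$ have density $x^2e^{-x}/2$ on $(0,\infty)$, which satisfies (3) there. Define $G$ by $G^{-1}=F^{-1}-\delta$, where $\delta(t)=2$ for $t\le\alpha$ and $\delta(t)=1-t$ for $t>\alpha$. Then $L_{F,G}(x)=x\wedge(1-\alpha)$ for $0\le x<2$. Thus $c=1-\alpha$, and $L_{F,G}$ is continuous at $c$.

Nevertheless, $c(F_n,G)\to2$ almost surely. Indeed, $F_n^{-1}\to F^{-1}$ uniformly on $(0,\alpha]$. So, for $b<2$ and large $n$, we have $|F_n^{-1}-G^{-1}|>b$ on $(0,\alpha]$. The same inequality holds near $1$, where $F_n^{-1}$ is bounded and $G^{-1}$ tends to infinity. Hence $L_{F_n,G}(b)<1-\alpha$. For $b>2$, on the other hand, $L_{F_n,G}(b)\to1$.

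This behavior does not affect our proof of asymptotic normality, because $c(F_n,G)$ does not appear in (4). It does affect the variance estimator. For $i/n\le\alpha$, both sides of the inequality inside the indicator in $a_{n,i}$ tend to $2$, so their limits do not determine that indicator. Lemma A.2 deals with such ties. It is not needed when $G^{-1}$ is continuous, as the proof of Theorem 2.4 shows.

## Appendix.

We write $q(t)=t(1-t)$ and fix $r>4$ with $F,G\in\mathcal P_r$. Integrals $\int_a^b$ are oriented. If a d.f. $H$ satisfies $\int(1+|y|)^r\,dH(y)\le M$, Markov's inequality gives $q(t)|H^{-1}(t)|^4\le M$ and $q(H(x))\le M(1+|x|)^{-r}$. Since $M\ge1$ and $r/2-1\ge r/4$, it follows that

$$|H^{-1}(t)|\le Mq(t)^{-1/4},\qquad |x|\,q(H(x))^{1/2}+q(H(x))^{1/4}\le2M(1+|x|)^{-r/4}. \tag{6}$$

The last function is integrable on $\mathbb R$. By the strong law, almost surely a single finite $M$ serves for $F$, $G$ and all their empirical d.f.'s.

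Under (H2), $F$ is a homeomorphism of $S$ onto $(0,1)$ which preserves null sets in both directions. Almost surely, $F_n\to F$ pointwise and, since $F^{-1}$ is continuous, $F_n^{-1}\to F^{-1}$ locally uniformly on $(0,1)$.

Call $t\in(0,1)$ *regular* if $G^{-1}$ is continuous at $t$ and either $|\delta(t)|\ne c$ or $\delta(t)=0$. By (H3) almost every $t$ is regular. Hence $F(x)$ is regular for almost every $x\in S$.

PROOF (OF THEOREM 2.3). *Asymptotic normality.* Put

$$\psi^-(z,t)=\frac{2z}{1-\alpha}\,I(|z|\le c),\qquad\psi^+(z,t)=\frac{2z}{1-\alpha}\,I(|\delta(t)|\le c).$$

Proposition 2.2 says that

$$\Delta^-\le\tau_\alpha(\tilde F,\tilde G)-\tau_\alpha(F,G)\le\Delta^+,\qquad\Delta^\pm=\int_0^1\int_{\delta(t)}^{\tilde\delta(t)}\psi^\pm(z,t)\,dz\,dt. \tag{7}$$

The functions $\psi^-$ and $\psi^+$ agree at $(\delta(t),t)$. If $t$ is regular, both are jointly continuous at that point, because either the indicators are locally constant or the factor $z$ vanishes there.

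Take $(\tilde F,\tilde G)=(F_n,G)$ and substitute $z=x-G^{-1}(t)$. By (6) and the continuity just noted, Lemma A.1 below applies to each of the functions $\gamma_n(x,t)=\psi^\pm(x-G^{-1}(t),t)$, with the same limit

$$k(x)=\frac2{1-\alpha}\big(x-G^{-1}(F(x))\big)I_A(F(x)),\qquad x\in S.$$

The two bounds in (7) therefore have the same expansion, and

$$T_{n,\alpha}-\tau_\alpha(F,G)=\frac1n\sum_{i=1}^n\xi_{F,G}(X_i)+o_P(n^{-1/2}),\qquad\xi_{F,G}(y)=\int_S\big(F(x)-I(y\le x)\big)k(x)\,dx.$$

By (6), $\int_Sq(F)^{1/2}|k|\,dx<\infty$. So the Cauchy–Schwarz inequality and Fubini's theorem show that $\xi_{F,G}(X_1)$ is centered, with finite variance

$$\int_S\int_S\big(F(x\wedge y)-F(x)F(y)\big)k(x)k(y)\,dx\,dy. \tag{8}$$

Since $\xi_{F,G}(F^{-1}(t))-\xi_{F,G}(F^{-1}(1/2))=2l(t)$, this variance equals $\sigma_\alpha^2(F,G)$. The classical central limit theorem gives the first assertion.

*Consistency of the variance estimator.* Write $\delta_n=F_n^{-1}-G^{-1}$ and $c_n=c(F_n,G)$. Set

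$$\hat k_n(x)=\frac2{1-\alpha}\big(x-G^{-1}(F_n(x))\big)\,I\big(|\delta_n(F_n(x))|\le c_n\big)$$

if $0<F_n(x)<1$, and $\hat k_n(x)=0$ otherwise. The integral of $\hat k_n$ over $[X_{(i)},X_{(i+1)})$ is $2a_{n,i}/(1-\alpha)$. Therefore

$$s^2_{n,\alpha}(G)=\int_S\int_S\big(F_n(x\wedge y)-F_n(x)F_n(y)\big)\hat k_n(x)\hat k_n(y)\,dx\,dy. \tag{9}$$

Since $0\le s\wedge t-st\le\sqrt{q(s)q(t)}$, (6) bounds the modulus of this integrand by $C(1+|x|)^{-r/4}(1+|y|)^{-r/4}$, where $C$ is almost surely finite and does not depend on $n$. By dominated convergence, (9) tends to (8) along any subsequence on which $\hat k_n\to k$ almost everywhere on $S$. It suffices to show that every subsequence has a further subsequence on which this holds almost surely.

Almost surely $\delta_n\to\delta$ pointwise, so $L_{F_n,G}\to L_{F,G}$ weakly and $\liminf c_n\ge c$. Let $t=F(x)$ be regular. Then both $x-G^{-1}(F_n(x))$ and $\delta_n(F_n(x))$ tend to $\delta(t)$. Consequently $\hat k_n(x)\to k(x)$ if $|\delta(t)|<c$ or $\delta(t)=0$. This settles the case $\alpha=0$.

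For $\alpha>0$ there remain the points with $|\delta(t)|>c$, at which $k(x)=0$. Take $b\in(c,|\delta(t)|)$. For large $n$ we also have $\hat k_n(x)=0$, unless $x$ belongs to

$$V_n(b)=\{x:\ 0<F_n(x)<1,\ \ b<|\delta_n(F_n(x))|\le c_n\}.$$

Let $\mu$ be the law of $X_1$. By Lemma A.2, any subsequence contains a further subsequence $(n_j)$ with $E\mu(V_{n_j}(c+1/j))\le2^{-j}$. By the Borel–Cantelli lemma and (H2), almost surely almost every $x\in S$ lies in only finitely many of these sets. As $V_{n_j}(b)\subset V_{n_j}(c+1/j)$ for large $j$, the proof is complete. □

LEMMA A.1. *Let $F\in\bar{\mathcal P}_4$ satisfy (H2). Let $\gamma_n$ on $S\times(0,1)$ and $k$ on $S$ be nonrandom measurable functions such that*

*(i) $|\gamma_n(x,t)|\le K(|x|+q(t)^{-1/4})$ for some constant $K$;*

*(ii) for almost every $x\in S$, $\gamma_n(x,t_n)\to k(x)$ whenever $t_n\to F(x)$.*

*Then*

$$\int_0^1\int_{F^{-1}(t)}^{F_n^{-1}(t)}\gamma_n(x,t)\,dx\,dt=\int_S(F-F_n)\,k\,dx+o_P(n^{-1/2}).$$

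PROOF. For any d.f. $H$, the inequalities $H^{-1}(t)\le x$ and $t\le H(x)$ are equivalent. Changing the order of integration thus turns the left-hand side into

$$\int_S\int_{F_n(x)}^{F(x)}\gamma_n(x,t)\,dt\,dx=\int_S(F-F_n)\,k_n\,dx,$$

where

$$k_n(x)=\int_0^1\gamma_n\big(x,\theta F(x)+(1-\theta)F_n(x)\big)\,d\theta.$$

Concavity gives $q(\theta F+(1-\theta)F_n)\ge\theta q(F)$. So the integrand defining $k_n(x)$ is bounded in modulus by $\theta^{-1/4}e(x)$, where $e(x)=K(|x|+q(F(x))^{-1/4})$. We have $\int_Sq(F)^{1/2}e\,dx<\infty$ by (6), and $nE(F_n(x)-F(x))^2=q(F(x))$. In particular $E\int_S|F-F_n|\,e\,dx<\infty$, which justifies the change of order.

For almost every $x$, (ii) and dominated convergence in $\theta$ give $k_n(x)\to k(x)$ almost surely. Since $|k_n(x)|\le\frac43e(x)$, the convergence also holds in mean square. By the Cauchy–Schwarz inequality,

$$\sqrt n\,E\left|\int_S(F-F_n)(k_n-k)\,dx\right|\le\int_Sq(F(x))^{1/2}\Big(E\big(k_n(x)-k(x)\big)^2\Big)^{1/2}dx.$$

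The last integrand tends to zero almost everywhere and is at most $3q(F)^{1/2}e$. Hence the integral tends to zero. □

The next lemma is used only for the one-sample variance estimator. It relies on a textbook fact about a fixed sample quantile (van der Vaart (1998), Corollary 21.5): if $F$ has a finite positive derivative at $F^{-1}(t)$, then

$$F_n^{-1}(t)-F^{-1}(t)=\frac{t-F_n(F^{-1}(t))}{F'(F^{-1}(t))}+o_P(n^{-1/2}). \tag{10}$$

Under (H2), this applies to almost every $t$.

LEMMA A.2. *If (H2) holds, $\alpha>0$ and $b>c$, then $E\mu(V_n(b))\to0$.*

PROOF. The set $V_n(b)$ is a union of $N_n$ intervals $[X_{(i)},X_{(i+1)})$, where $N_n$ counts the $i\in\{1,\dots,n-1\}$ with $b<|\delta_n(i/n)|\le c_n$. Each $\mu[X_{(i)},X_{(i+1)})$ is a uniform spacing, with second moment $2/((n+1)(n+2))$. The Cauchy–Schwarz inequality gives $(E\mu(V_n(b)))^2\le2EN_n/n$. It is therefore enough to show that $N_n/n\to0$ in probability.

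For $0<t\le1-1/n$ put $t_n=\lceil nt\rceil/n$. Since $F_n^{-1}(t)=F_n^{-1}(t_n)$, the quantity

$$\varepsilon_n(t):=\delta_n(t)-\delta_n(t_n)=G^{-1}(t_n)-G^{-1}(t)\ge0$$

is nonrandom. It is $O(1/n)$ for almost every $t$, because a monotone function is differentiable almost everywhere.

Now $N_n/n$ is the measure of the set of $t\le1-1/n$ with $b<|\delta_n(t_n)|\le c_n$. Fix $b'\in(c,b)$. Every such $t$ lies in one of the sets

$$\{\varepsilon_n\ge b-b'\},\qquad\{b'<|\delta_n|<c_n\},\qquad D_n=\{c_n\le|\delta_n|\le c_n+\varepsilon_n\}.$$

The measure of the first tends to zero. By (2) for the pair $(F_n,G)$, the second has measure at most $(1-\alpha-\ell\{|\delta_n|\le b'\})_+$. This tends to zero almost surely, since Fatou's lemma gives $\liminf\ell\{|\delta_n|\le b'\}\ge\ell(A)\ge1-\alpha$.

Finally, if $s,t\in D_n$, then $|\delta_n(s)\pm\delta_n(t)|\le\varepsilon_n(s)+\varepsilon_n(t)$ for one of the two signs. For almost every pair $(s,t)$, this places one of the variables

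$$Z_n^\pm=\sqrt n\,\big((F_n^{-1}-F^{-1})(s)\pm(F_n^{-1}-F^{-1})(t)\big)$$

in a nonrandom interval of length $O(n^{-1/2})$. By (10), both variables have normal limits. These limits are nondegenerate, because for $s<t$ the covariance matrix of $I(X_1\le F^{-1}(s))$ and $I(X_1\le F^{-1}(t))$ has determinant $s(1-t)(t-s)>0$. The d.f.'s of $Z_n^\pm$ thus converge uniformly to uniformly continuous limits, and so $\Pr(s,t\in D_n)\to0$. By bounded convergence,

$$E\,\ell(D_n)^2=\int_0^1\int_0^1\Pr(s,t\in D_n)\,ds\,dt\to0.\qquad\square$$

PROOF (OF THEOREM 2.4). Regard $m$ as a function of $n$, and use (7) with $(\tilde F,\tilde G)=(F_n,G_m)$. Split the inner integral at $F^{-1}(t)-G_m^{-1}(t)$. Since $\psi^\pm$ is odd in $z$,

$$\Delta^\pm=\int_0^1\int_{F^{-1}(t)}^{F_n^{-1}(t)}\psi^\pm(x-G_m^{-1}(t),t)\,dx\,dt+\int_0^1\int_{G^{-1}(t)}^{G_m^{-1}(t)}\psi^\pm(y-F^{-1}(t),t)\,dy\,dt.$$

The second term is the one-sample expression with $F$ and $G$ interchanged, which leaves $c$ and $A$ unchanged.

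For the first term, condition on the sequence $(Y_j)$. Almost surely, the $G_m$ satisfy (6) with a common $M$, and $G_m^{-1}\to G^{-1}$ locally uniformly. Hence Lemma A.1 applies to $\gamma_n(x,t)=\psi^\pm(x-G_m^{-1}(t),t)$, with the same $k$ as before. By bounded convergence, the remainder is also $o_P(n^{-1/2})$ unconditionally. We obtain

$$T_{n,m,\alpha}-\tau_\alpha(F,G)=\frac1n\sum_{i=1}^n\xi_{F,G}(X_i)+\frac1m\sum_{j=1}^m\xi_{G,F}(Y_j)+o_P(n^{-1/2}).$$

The two sums are independent, and the limit law follows.

For the variance estimator, replace $G$ by $G_m$ in $\delta_n$, $c_n$, $\hat k_n$, $V_n(b)$ and (9). By the two properties of $G_m$ just used, the domination and the pointwise limits in the proof of Theorem 2.3 remain valid. It only remains to control $V_n(b)$ for $\alpha>0$ and $b>c$.

Here $\delta$ is continuous, and this implies $L_{F,G}(b)>1-\alpha$. Indeed, if $|\delta|\le c$ everywhere, then $L_{F,G}(b)=1$. Otherwise, since $A\neq\emptyset$, the intermediate value theorem shows that the open set $\{c<|\delta|<b\}$ is nonempty, so $L_{F,G}(b)>\ell(A)\ge1-\alpha$.

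As this holds for every $b>c$, weak convergence of $L_{F_n,G_m}$ to $L_{F,G}$ gives $c_n\to c$ almost surely. Each $V_n(b)$ is then eventually empty. Thus, almost surely, $\hat k_n\to k$ almost everywhere and $s^2_{n,\alpha}(G_m)\to\sigma_\alpha^2(F,G)$. By symmetry, $s^2_{m,\alpha}(F_n)\to\sigma_\alpha^2(G,F)$ almost surely. □

## References

Álvarez-Esteban, P. C., E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán (ABCM). Testing similarity through impartially trimmed Wasserstein distances. Manuscript.

Álvarez-Esteban, P. C., E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán (2008). Trimmed comparison of distributions. *J. Amer. Statist. Assoc. 103*, 697–704.

Berthet, P., J.-C. Fort, and T. Klein (2017). A central limit theorem for Wasserstein type distances between two different laws. arXiv:1710.09763.

Bonnans, J. F. and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems*. New York: Springer.

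Boos, D. D. (1979). A differential for $L$-statistics. *Ann. Statist. 7*, 955–959.

Csörgő, M. and L. Horváth (1993). *Weighted Approximations in Probability and Statistics*. New York: Wiley.

del Barrio, E., A. González-Sanz, J.-M. Loubes, and D. Rodríguez-Vítores (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

del Barrio, E., P. Gordaliza, and J.-M. Loubes (2018). A central limit theorem for $L_p$ transportation cost with applications to fairness assessment in machine learning. arXiv:1807.06796.

Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572.

Manole, T., S. Balakrishnan, J. Niles-Weed, and L. Wasserman (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist. 52*, 966–998.

Munk, A. and C. Czado (1998). Nonparametric validation of similar distributions and assessment of goodness of fit. *J. Roy. Statist. Soc. Ser. B 60*, 223–241.

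Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *J. Risk 2*(3), 21–41.

Shorack, G. R. (1972). Functions of order statistics. *Ann. Math. Statist. 43*, 412–427.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.
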